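# On Markov chains of residual lifetimes: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Poisson model of the Trickle broadcasting algorithm, each inter-transmission time is the residual life of a random variable $Y$ at an age equal to the sum of the preceding $m$ inter-transmission times. Meyfroyt, Borst, Boxma and Denteneer obtained the limiting distribution of such sequences from the ergodic theory of Markov chains on general state spaces. We give a short, self-contained proof of their theorem. It applies to every nonnegative $Y$ with a density and a finite $m$th moment, and to every initial distribution for which the sequence is defined. Stored in cyclic order, the last $m+1$ terms form a Gibbs sampler for a symmetric density. The limit is a marginal of this density, and convergence follows from an elementary argument with orthogonal projections. Irreducibility and aperiodicity are not used, and the support of $Y$ need not be an interval.

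**Keywords** Gibbs sampler · Message count · Residual lifetime · Trickle

**Mathematics Subject Classification** 60J05 · 60J20 · 90B18

## 1 Introduction

The Trickle algorithm [9] keeps the nodes of a wireless sensor network up to date at a low cost in messages: a node cancels a scheduled broadcast when it has recently heard the same information $k$ times. Because of this rule, the times between successive transmissions are dependent. Their long-run distribution determines the message count of the network.

Meyfroyt, Borst, Boxma and Denteneer analyzed these times in two papers. First, in [11], they found the stationary distribution in a Poisson model of a single-cell network. Secondly, in [12], they placed this model in a general class of Markov chains of residual lifetimes. Theorem 1 of [12] gives the limiting distribution for the whole class. Its proof verifies an invariant density, argues that the chain is $\phi$-irreducible and aperiodic, invokes the convergence theorem for such chains, and then extracts the law of a single term. We know of no other proof. Forré [7] has recently given a direct route to the general convergence theorem, but applying it still requires showing that the chain eventually reaches all parts of its state space.

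Our aim is a proof that needs neither the general theorem nor an analysis of reachable states. The main observation is that one should keep track of $m+1$ consecutive terms instead of $m$, and let each new term overwrite the oldest one. If $f$ is the lifetime density, the resulting vector is a Gibbs sampler for the density proportional to $f(z_0+\dots+z_m)$. One integration then gives both the normalizing constant and the limit formula, and two short lemmas give convergence. We assume only that the lifetime has a density and a finite $m$th moment.

The tools are classical. The description of a Gibbs sampler by alternating projections is developed in [2, 6]. The role of the triviality property in our Lemma 1 is studied in [4, 6], and Lemma 2 uses the standard weak convergence argument for products of projections; see [1, 8] for stronger results. Stationary Markov sequences of higher order are built from symmetrized densities in [3, Example 14]. What we add is the identification of the chains of [12] as Gibbs samplers, and the translation argument that proves Lemma 1. None of the cited results is used in the proof of the theorem.

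### 1.1 Organization of the paper

Section 2 defines the sequences and recalls how they arise from Trickle. The theorem is stated in Sect. 3 and proved in Sect. 4. In Sect. 5 we recover the moments and the message count, and compare the two proofs. Section 6 concludes.

## 2 The model

### 2.1 Sequences of residual lifetimes

Fix an integer $m\ge1$. Let $Y\ge 0$ have density $f$ and tail $\bar F(y)=\mathbb P[Y>y]$, and put $b=\sup\{y:\bar F(y)>0\}\in(0,\infty]$. At age $s\in[0,b)$, the residual life of $Y$ has density

$$
r(t\mid s)=\frac{f(s+t)}{\bar F(s)},\qquad t>0. \tag{1}
$$

Let $X_1,\dots,X_m$ be nonnegative random variables, with an arbitrary joint distribution subject to $X_1+\dots+X_m<b$. For $i>m$, conditionally on $X_1,\dots,X_{i-1}$,

$$
X_i \text{ has density } r(\,\cdot\mid X_{i-m}+\dots+X_{i-1}). \tag{2}
$$

This is the transition rule (18) of [12]. The restriction on the initial sum only ensures that we condition on an event of positive probability. It persists, since $X_{i-m}+\dots+X_i<b$ almost surely for $i>m$.

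### 2.2 The Trickle broadcasting process

Consider a cell of $n$ nodes with redundancy constant $k\ge2$ and listen-only fraction $\eta\in[0,1)$. In the Poisson model of [11, 12], which we take as given, transmissions occur at rate $n(t+\nu-\eta)^+/(1-\eta)$. Here $t$ is the time since the last transmission and $\nu$ is the sum of the previous $k-1$ inter-transmission times. The inter-transmission times therefore satisfy (2) with

$$
m=k-1,\qquad Y=\eta+\sqrt{\frac{1-\eta}{n}}\,R,\qquad \mathbb P[R>y]=e^{-y^2/2}\quad(y\ge0). \tag{3}
$$

## 3 Main result

**Theorem 1** *Let $Y\ge0$ have a density, and suppose that $\mathbb E[Y^m]<\infty$. Let $\{X_i\}_{i\ge1}$ satisfy (2), with any nonnegative initial terms such that $X_1+\dots+X_m<b$ almost surely. Then, for every $y\ge0$,*

$$
\lim_{i\to\infty}\mathbb P[X_i\le y]=1-\frac{m}{\mathbb E[Y^m]}\int_0^\infty \bar F(s+y)\,s^{m-1}\,ds. \tag{4}
$$

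*Remark 1* This is Theorem 1 of [12] without the hypothesis that $Y$ is supported on an interval $(a,b)$ with no gaps. In [12], $Y$ is called a continuous random variable. We take this to mean that $Y$ has a density, in agreement with the proof given there, which works with densities and with irreducibility relative to Lebesgue measure. Singular distributions are discussed in Remark 3.

## 4 Markov chains of residual lifetimes as Gibbs samplers

Write $|\cdot|$ for the sum of the coordinates of a vector. Points of $\mathbb R_+^{m+1}$ are written $z=(z_0,\dots,z_m)=(z_0,x)$, with $x=(x_1,\dots,x_m)$. On $\mathbb R_+^{m+1}$ define the measure

$$
\rho(dz)=C f(|z|)\,dz,\qquad C=\frac{m!}{\mathbb E[Y^m]}.
$$

The simplex $\Delta_s=\{x\in(0,\infty)^m:|x|<s\}$ has volume $s^m/m!$. Integrating over $z_0$ first, we obtain

$$
\rho(z_0>y)=C\int_{\mathbb R_+^m}\bar F(|x|+y)\,dx=\frac{m}{\mathbb E[Y^m]}\int_0^\infty\bar F(s+y)\,s^{m-1}\,ds. \tag{5}
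$$

At $y=0$ this equals $1$, so $\rho$ is a probability measure. Under $\rho$ the vector $x$ has density $C\bar F(|x|)$, and hence $z_0$ has conditional density $r(\,\cdot\mid |x|)$ given $x$. Since $\rho$ is symmetric, we conclude:

$(\ast)$ *Under $\rho$, each coordinate has the tail (5). Given the other coordinates, with sum $s$, it has density $r(\,\cdot\mid s)$.*

Let $Q_j$ denote conditional expectation under $\rho$ given all coordinates except $z_j$, with $j$ read modulo $m+1$. It is an orthogonal projection on $L^2(\rho)$ and a contraction on $L^1(\rho)$, and it preserves integrals. We need two facts about these operators.

**Lemma 1** *If $u\in L^2(\rho)$ and $Q_ju=u$ for all $j$, then $u$ is constant $\rho$-almost everywhere.*

*Proof* Let $x^{(j)}$ denote $x$ with its $j$th coordinate deleted. By assumption there are Borel functions $v,w_1,\dots,w_m$ such that $u(z)=v(x)=w_j(z_0,x^{(j)})$ for $\rho$-almost every $z$. In the variables $(s,x)=(|z|,x)$, the measure $\rho$ is

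$$
C\,\mathbf 1\{x\in\Delta_s\}\,dx\,f(s)\,ds. \tag{6}
$$

By Fubini's theorem there is a set $S$ with $\mathbb P[Y\in S]=1$ such that, for every $s\in S$, the function $v$ is integrable on $\Delta_s$ and

$$
v(x)=w_j\big(s-|x|,\,x^{(j)}\big)\quad\text{for almost every }x\in\Delta_s,\quad 1\le j\le m.
$$

The right-hand side does not change when $t$ is added to both $s$ and $x_j$. With $e_j$ the $j$th unit vector, it follows that

$$
v(x+te_j)-v(x)=0\quad\text{for almost every }x\in\Delta_s, \tag{7}
$$

whenever $s,s+t\in S$ and $t>0$.

Only countably many points of $S$ are isolated from the right, and $Y$ has no atoms. For any other $s\in S$ we can divide (7) by $t$ and let $t\downarrow0$ along a sequence. Thus all distributional partial derivatives of $v$ vanish on the convex open set $\Delta_s$, and $v$ is almost everywhere constant there. The simplices are nested, so the constant does not depend on $s$. By (6), $u$ is constant $\rho$-almost everywhere. □

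**Lemma 2** *Let $\ell$ be an integer, let $h_\ell\in L^1(\rho)$, and put $h_i=Q_ih_{i-1}$ for $i>\ell$. Then, for every bounded measurable $g$,*

$$
\int g\,h_i\,d\rho\;\longrightarrow\;\int g\,d\rho\int h_\ell\,d\rho\qquad(i\to\infty).
$$

*Proof* Since the $Q_i$ are contractions on $L^1(\rho)$, in which $L^2(\rho)$ is dense, we may assume $h_\ell\in L^2(\rho)$. By Pythagoras' theorem,

$$
\|h_i-h_{i-1}\|_2^2=\|h_{i-1}\|_2^2-\|h_i\|_2^2 .
$$

Hence the norms $\|h_i\|_2$ are nonincreasing, and $\|h_i-h_{i-1}\|_2\to0$.

Let $u$ be the weak limit of a subsequence, and fix $j$. Increase each index of the subsequence by at most $m$, so that it becomes congruent to $j$ modulo $m+1$. The weak limit is still $u$, because the increments tend to zero. All terms are now fixed by $Q_j$, so $Q_ju=u$. As $j$ was arbitrary, Lemma 1 shows that $u$ is constant. The constant is $\int h_\ell\,d\rho$, since integrals are preserved. A bounded sequence in $L^2(\rho)$ with only one weak limit point converges weakly to it. □

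*Proof of Theorem 1* For $i>m$, arrange $X_{i-m},\dots,X_i$ into a vector $Z_i\in\mathbb R_+^{m+1}$ by placing $X_p$ in position $p$ modulo $m+1$. For $m=2$, for example,

$$
Z_3=(X_3,X_1,X_2),\qquad Z_4=(X_3,X_4,X_2),\qquad Z_5=(X_3,X_4,X_5).
$$

Put $\ell=2m+1$. Every coordinate of $Z_\ell$ has been drawn according to (2), so $Z_\ell$ has a Lebesgue density, whatever the initial distribution. Moreover, (1) and (2) give $f(|Z_\ell|)>0$ almost surely. Therefore $Z_\ell$ has a density $h_\ell$ with respect to $\rho$.

The step from $Z_{i-1}$ to $Z_i$ keeps $X_{i-m},\dots,X_{i-1}$ in place and redraws coordinate $i$ modulo $m+1$. By (2) and $(\ast)$, the new value is drawn from the conditional distribution of that coordinate under $\rho$. So if $Z_{i-1}$ has $\rho$-density $h_{i-1}$, then for bounded measurable $g$,

$$
\mathbb E[g(Z_i)]=\int (Q_ig)\,h_{i-1}\,d\rho=\int g\,(Q_ih_{i-1})\,d\rho .
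$$

By induction, $Z_i$ has $\rho$-density $h_i=Q_ih_{i-1}$ for all $i>\ell$. Lemma 2 now gives $\mathbb E[g(Z_i)]\to\int g\,d\rho$.

Apply this to the $m+1$ functions $g=\mathbf 1\{z_j>y\}$. By $(\ast)$, all of the limits are equal to (5). Since $X_i$ is coordinate $i$ modulo $m+1$ of $Z_i$, the probability $\mathbb P[X_i>y]$ converges to (5) as well. This is (4). □

*Remark 2* Halperin [8] proved that the powers of a product of finitely many orthogonal projections converge strongly to the projection onto the intersection of their ranges. With this result, Lemma 1 and the same approximation give $h_i\to1$ in $L^1(\rho)$. As $\rho$ is symmetric, the law of $(X_{i-m},\dots,X_i)$ then converges to $\rho$ in total variation. In particular, $m$ consecutive terms have limiting density $C\bar F(|x|)$, which is the invariant density found in [12].

*Remark 3* Suppose that the distribution function $F$ of $Y$ is merely continuous, with $\mathbb E[Y^m]<\infty$. Replace $f(s)\,ds$ by $dF(s)$ in (6), and $r(\,\cdot\mid s)$ by the law of $Y-s$ given $Y>s$. The measure $\rho$ is still symmetric, being a mixture of uniform distributions on the sets $\{|z|=s\}$, and (5) and both lemmas hold with the same proofs. If $(X_1,\dots,X_m)$ has a Lebesgue density, then $Z_{m+1}$ has a $\rho$-density, and (4) follows with $\ell=m+1$. We make no claim when $Y$ and the initial vector both lack a density.

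## 5 Inter-transmission times and message count

The measure $\rho$ also shortens the calculations that follow the theorem in [12]. By (6), the sum $|z|$ has density $s^mf(s)/\mathbb E[Y^m]$. Given $|z|=s$, the vector $x$ is uniform on $\Delta_s$, so $z_0/s$ exceeds $t\in[0,1]$ with probability $(1-t)^m$. This is the usual radial decomposition of an $\ell_1$-norm symmetric distribution; see [5, 10].

Consequently, (4) is the distribution function of

$$
X_\infty=Y^*B,
$$

where $Y^*$ has density $s^mf(s)/\mathbb E[Y^m]$ and $B$ is an independent $\mathrm{Beta}(1,m)$ variable. For every positive integer $j$ with $\mathbb E[Y^{m+j}]<\infty$, we get

$$
\mathbb E[X_\infty^j]=\mathbb E[B^j]\,\mathbb E[(Y^*)^j]=\binom{m+j}{j}^{-1}\frac{\mathbb E[Y^{m+j}]}{\mathbb E[Y^m]}, \tag{8}
$$

which is Eq. (26) of [12].

Now take the Poisson model (3), with $k\ge2$ fixed. Its message count $M^{(k,n)}$ is the reciprocal of the stationary mean inter-transmission time. By (8),

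$$
M^{(k,n)}=k\,\frac{\mathbb E[Y^{k-1}]}{\mathbb E[Y^k]}. \tag{9}
$$

**Case 1:** $\eta=0$. Here $\mathbb E[Y^j]=(2/n)^{j/2}\,\Gamma(1+j/2)$, so

$$
M^{(k,n)}=\sqrt{2n}\;\frac{\Gamma\big(\frac{k+1}{2}\big)}{\Gamma\big(\frac k2\big)}.
$$

**Case 2:** $0<\eta<1$. Since $Y>\eta$ almost surely, (9) gives $M^{(k,n)}<k/\eta$ for every $n$. Using $\mathbb E[R]=\sqrt{\pi/2}$ and expanding the two moments in (9), we find, as $n\to\infty$,

$$
M^{(k,n)}=\frac k\eta-\frac{k}{\eta^2}\sqrt{\frac{\pi(1-\eta)}{2n}}+\mathcal O(n^{-1}).
$$

Also $Y^*\ge\eta$ and $\mathbb E[Y^*]=k/M^{(k,n)}\to\eta$. Hence $Y^*\to\eta$ in probability, and $X_\infty/\eta$ converges in distribution to $\mathrm{Beta}(1,k-1)$.

For the Poisson model, these are Eqs. (36), (37) and (41) of [12].

### 5.1 Discussion

The proof in Sect. 4 saves work in three places.

First, the symmetry of $\rho$ and the single identity (5) replace four calculations in [12]: invariance, normalization, the law of the sum of $m$ terms, and the law of one term.

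Secondly, the general convergence theorem for Markov chains is replaced by the two paragraphs proving Lemma 2. This is possible because each step of the chain acts as an orthogonal projection.

Lastly, no paths between states have to be constructed. This matters when the support $(a,b)$ is bounded. For $i>m+1$ one then has $|X_i-X_{i-m-1}|<b-a$, so a narrow support forces the chain to cross its state space in many small moves. The irreducibility argument in [12] passes through the set $\{x:\min_jx_j\ge a\}$, which lies outside the state space when $ma>b$, and so needs a further argument in that case. Lemma 1 treats all supports at once.

## 6 Conclusion

We have shown that a Markov chain of residual lifetimes, stored cyclically, is a Gibbs sampler for the symmetric density $Cf(z_0+\dots+z_m)$. For lifetimes with a density and a finite $m$th moment, this gives a short proof of the limit theorem of [12], from every admissible initial distribution and with no condition on the support. It also describes the limit: $m+1$ consecutive terms are the pieces obtained by cutting an interval of length $Y^*$ at $m$ independent uniform points. Like the original proof, the argument gives no rate of convergence.

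## References

1. Amemiya, I., Ando, T.: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239–244 (1965)
2. Amit, Y.: On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions. J. Multivar. Anal. **38**, 82–99 (1991)
3. Berti, P., Dreassi, E., Leisen, F., Pratelli, L., Rigo, P.: A probabilistic view on predictive constructions for Bayesian learning. arXiv:2208.06785 (2022)
4. Berti, P., Pratelli, L., Rigo, P.: Trivial intersection of σ-fields and Gibbs sampling. Ann. Probab. **36**, 2215–2234 (2008)
5. Fang, K.-T., Kotz, S., Ng, K.W.: Symmetric Multivariate and Related Distributions. Chapman and Hall, London (1990)
6. Diaconis, P., Khare, K., Saloff-Coste, L.: Stochastic alternating projections. Illinois J. Math. **54**, 963–979 (2010)
7. Forré, P.: A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353 (2026)
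8. Halperin, I.: The product of projection operators. Acta Sci. Math. (Szeged) **23**, 96–99 (1962)
9. Levis, P., Patel, N., Culler, D., Shenker, S.: Trickle: a self-regulating algorithm for code propagation and maintenance in wireless sensor networks. In: Proceedings of the First Symposium on Networked Systems Design and Implementation (2004)
10. McNeil, A.J., Nešlehová, J.: Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. Ann. Stat. **37**, 3059–3097 (2009)
11. Meyfroyt, T.M.M., Borst, S.C., Boxma, O.J., Denteneer, D.: Data dissemination performance in large-scale sensor networks. ACM SIGMETRICS Perform. Eval. Rev. **42**(1) (2014). arXiv:1407.6034
12. Meyfroyt, T.M.M., Borst, S.C., Boxma, O.J., Denteneer, D.: On the scalability and message count of Trickle-based broadcasting schemes. Queueing Syst. **81**, 203–230 (2015). arXiv:1509.08665
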